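# Noncompliance in randomized trials when the baseline proxy is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized trial with noncompliance, the effects of assignment on takers and nontakers are identified without an exclusion restriction if one can name a baseline variable that is rank similar to the control outcome. This study asks what is identified if such a proxy exists but cannot be named. I show that a multivariate baseline survey yields a valid proxy, for some choice of covariates, exactly when it is at least as informative about take-up as the control outcome in Blackwell's sense. Principal ignorability is a special case. I derive the sharp bounds, which involve no sensitivity parameter. They solve an infinite-dimensional program that may have no strictly feasible point, yet they are stable with universal constants. They are Lipschitz in the Hellinger distance between control-group distributions, and an error $\delta$ in the principal score moves them by at most order $\delta\sqrt{\log(1/\delta)}$. The logarithm cannot be removed.

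## 1 Introduction

When assignment may affect the outcome directly, instrumental variables do not separate its effects on those who take up the treatment and those who do not. Sawada (2019) recovers both effects from the baseline survey. His condition is that, given some covariates, a continuous baseline proxy and the control outcome have the same distribution of ranks within each take-up group.

A distinctive feature of his approach is that the proxy need not be the lagged outcome. His cash transfer application, for instance, uses a poverty index built from household characteristics. A survey supports many such indices and many sets of covariates, and they give different answers. I therefore ask what can be learned from the assumption that *some* choice is right.

This study makes three contributions. First, I characterize that assumption. A valid proxy exists if and only if the probability of take-up given the control outcome is dominated in convex order by the principal score, the probability of take-up given the survey. Earlier work on rank similarity and changes-in-changes fixes the variables being compared (Chernozhukov and Hansen, 2005; Athey and Imbens, 2006; Huber et al., 2022; Ghanem et al., 2022; Sun and Tchetgen Tchetgen, 2025). A separate literature assumes principal ignorability (Jo and Stuart, 2009; Ding and Lu, 2017), which turns out to be rank similarity for a suitable proxy. The proof combines the comparison of experiments (Blackwell, 1953; Strassen, 1965) with an elimination of randomization in the spirit of Dvoretzky et al. (1951). D'Haultfœuille et al. (2022) use Strassen's theorem in a different data combination problem.

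Second, I derive the sharp bounds. They lie within the trimming bounds of Zhang and Rubin (2003) and Lee (2009), and they can be a single point when those are wide. The closest recent results are the sharp relaxations of principal ignorability by Chen et al. (2026) and Park et al. (2026). These require a sensitivity parameter and restrict each covariate cell separately. The restriction here links all cells and is calibrated by the survey itself. In this respect it is a nonparametric relative of the comparison between selection on observables and unobservables in Altonji et al. (2005). Breunig (2026) also obtains bounds without a sensitivity parameter, from a different restriction that compares two mutual informations involving unobservables.

Third, as the main technical result, I find the exact order of the modulus of continuity of the bounds. The value of an estimated program need not admit any uniformly consistent estimator (Voronin, 2025), and the literature commonly imposes constraint qualifications (Kaido et al., 2022). Here the constraints can be degenerate in simple examples. Stability under convex order has been studied for martingale transport (Backhoff-Veraguas and Pammer, 2022) and Wasserstein projections (Kim et al., 2024), but I know of no result that covers this program. I prove a bound with explicit constants that requires no overlap, density, or interior point condition. It gives a finite-sample guarantee for a plug-in estimator and a worst-case minimax rate of $\sqrt{\log n/n}$ for linear principal scores.

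Section 2 defines the parameters, Section 3 treats identification, Section 4 treats estimation, and Section 5 concludes. The appendices contain the proofs.

## 2 Parameters of interest

Let $T\in\{0,1\}$ be the assignment and let the random vector $X$ be the entire baseline survey. Let $S\in\{0,1\}$ indicate whether a unit would take up the treatment if assigned. Write $Y_1$ and $Y_0$ for the outcomes with and without assignment. Noncompliance is one-sided, so the researcher observes $X$, $T$, $D=TS$, and $Y=Y_T$.

**Assumption 2.1.** $T$ is independent of $(X,S,Y_0,Y_1)$. Both $\Pr(T=1)$ and $\bar e=\Pr(S=1)$ lie in $(0,1)$, and the outcomes are integrable.

The control group identifies the law $P$ of $(X,Y_0)$. The treatment group identifies the law of $(X,S,Y_1)$, and hence the principal score
$$e(x)=\Pr(S=1\mid X=x).$$
Neither group reveals the *take-up profile*
$$r(y)=\Pr(S=1\mid Y_0=y).$$

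Sawada's parameters are the intention-to-treat effects for takers and nontakers, $\mathrm{ITTTA}=E[Y_1-Y_0\mid S=1]$ and $\mathrm{ITTNA}=E[Y_1-Y_0\mid S=0]$. With $\mu=E[Y_0r(Y_0)]$,
$$
\begin{aligned}
\mathrm{ITTTA}&=E[Y\mid T=1,D=1]-\mu/\bar e,\\
\mathrm{ITTNA}&=E[Y\mid T=1,D=0]-(E[Y\mid T=0]-\mu)/(1-\bar e).
\end{aligned}\tag{1}
$$
I study $E[f(Y_0)r(Y_0)]$ for all measurable $f$ with values in $[0,1]$. This covers the counterfactual distribution functions and, after rescaling a bounded outcome, the effects in (1).

Throughout, $F$ and $Q$ denote distribution and quantile functions, and $\sim$ denotes equality in law. For bounded random variables, the convex order $A\preceq B$ means that $EA=EB$ and $E(A-c)_+\le E(B-c)_+$ for every $c$.

## 3 Identification

### 3.1 Identification assumption

**Definition 3.1.** A *specification* is a pair $(Y_b,W)$ of measurable functions of $X$ such that the scalar $Y_b$ has a continuous distribution given $W$. Put $U_b=F_{Y_b|W}(Y_b|W)$. The specification is *valid* if there is a uniform variable $U_0$, independent of $W$ and possibly defined on an extended probability space, such that
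$$Y_0=Q_{Y_0|W}(U_0|W)\quad\text{and}\quad (U_0,W,S)\sim(U_b,W,S).$$

Validity is the rank similarity condition of Sawada (2019, Assumptions 3.3 and 3.4). The strictly increasing distribution function he requires is obtained by replacing $Y_b$ with $U_b$. The outcome may be discrete.

**Assumption 3.1.** At least one specification is valid.

**Assumption 3.2.** Some scalar function of $X$ has a continuous conditional distribution given $e(X)$, almost surely.

Assumption 3.2 says that the survey has continuous variation beyond the principal score. It holds, for example, if $X$ has a density in two or more dimensions and $e$ is a linear-index logit or probit. It is needed for the sharpness of the bounds but not for their validity.

### 3.2 Identification result

**Theorem 3.1.** *Under Assumptions 2.1 and 3.2, the following are equivalent:*

*(a) some specification is valid;*

*(b) some specification with constant $W$ is valid;*

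*(c) $r(Y_0)\preceq e(X)$.*

*The implication from (a) to (c) does not require Assumption 3.2.*

*Proof.* See Appendix A.

Condition (c) states that $X$ is at least as informative about $S$ as $Y_0$ is, in Blackwell's sense. The equivalence of (a) and (b) shows that whatever covariates achieve can also be achieved by changing the proxy.

**Corollary 3.2.** *Under Assumptions 2.1 and 3.2, principal ignorability, $Y_0\perp S\mid X$, implies that some function of $X$ is a valid proxy without covariates.*

*Proof.* In this case $r(Y_0)=E[e(X)\mid Y_0]$, so (c) follows from Jensen's inequality. ∎

Two sets of profiles describe what the data and the assumption allow:
$$
\begin{aligned}
\mathcal F&=\{E[q(X,Y_0)\mid Y_0=\cdot\,]:\ 0\le q\le1,\ E[q(X,Y_0)\mid X]=e(X)\},\\
\mathcal M&=\{r:\ r(Y_0)\preceq e(X)\}.
\end{aligned}
$$
For bounded measurable $h$ and $k$, define
$$
\Lambda(h)=\int_0^1Q_{h(Y_0)}(u)\,Q_{e(X)}(u)\,du,\qquad
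\Gamma(k)=E\int_0^{e(X)}Q_{k(Y_0)|X}(u|X)\,du .
$$

**Theorem 3.3.** *Under Assumptions 2.1, 3.1, and 3.2, the sharp identified set for $r$ is $\mathcal I=\mathcal F\cap\mathcal M$. For every pair $(P,e)$, this set is nonempty, convex, and weakly compact in $L^2$, and*
$$
V(f):=\max_{r\in\mathcal I}E[f(Y_0)r(Y_0)]=\inf_{k\text{ bounded}}\{\Lambda(f+k)-\Gamma(k)\}.\tag{2}
$$

*Proof.* See Appendix A.

If $Y_0\in[0,1]$ and $\iota(y)=y$, the sharp set for the two effects is obtained from (1) by letting $\mu$ range over $[\bar e-V(1-\iota),\,V(\iota)]$. Because $\mathcal I$ is never empty, the data cannot refute Assumption 3.1.

Two choices of $k$ in (2) give familiar outer bounds. The choice $k=-f$ gives the covariate-adjusted trimming bound. The choice $k=0$ gives $\Lambda(f)$. For increasing $f$ and continuously distributed $e(X)$, the latter corresponds to Sawada's formula with the principal score as the proxy. Taking the better of these two bounds is not sharp.

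**Example 3.1.** The survey divides the population into three cells with probabilities $1/4,1/4,1/2$ and scores $0,1,1/2$. In the first cell $Y_0=1$, in the second $Y_0=2$, and in the third $Y_0$ is $0$ or $3$ with equal probability.

For $E[Y_0\mid S=1]$, the set $\mathcal F$ alone gives $[1,5/2]$, and $\mathcal M$ alone gives $[3/4,9/4]$. However, $r\in\mathcal F$ requires $r(1)=0$, $r(2)=1$, and $r(0)+r(3)=1$. The inequality $E(r(Y_0)-1/2)_+\le1/8$ then forces $r(0)=r(3)=1/2$. The sharp set is the point $7/4$.

### 3.3 Identification with polynomial proxies

Assumption 3.1 allows arbitrary functions of the survey, so one may suspect that irregular proxies determine the bounds. In two leading cases they do not.

**Proposition 3.4.** *Let Assumptions 2.1 and 3.2 hold. Suppose that $X$ has a density with bounded support, that $e(X)$ is not constant, and that $Y_0$ takes $M<\infty$ values, each with positive probability given $X$ almost surely. Then the profiles compatible with the data and with a valid polynomial proxy, without covariates, are dense in $\mathcal I$.*

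*Proof.* See Appendix A.

**Example 3.2.** Let $X$ be standard normal in two or more dimensions, and let
$$S=1\{\gamma_1'X+(1-R_1^2)^{1/2}\varepsilon_1>t\},\qquad Y_0=\gamma_0'X+(1-R_0^2)^{1/2}\varepsilon_0 .$$
Here $R_j=|\gamma_j|\in(0,1)$, and each $\varepsilon_j$ is standard normal and independent of $X$. Let $\varphi$ be the standard normal density. The sharp set for $E[Y_0\mid S=1]$ consists of the values $\rho\varphi(t)/\bar e$ with
$$|\rho|\le R_1\quad\text{and}\quad|\rho-\gamma_0'\gamma_1|\le\sqrt{(1-R_0^2)(1-R_1^2)}.$$
These inequalities are the two outer bounds, extended to integrable outcomes by truncation.

To attain such a $\rho$, make $(\varepsilon_0,\varepsilon_1)$ jointly normal and independent of $X$, so that $Y_0$ has correlation $\rho$ with the take-up index. Then $a'X$ is a valid proxy for any unit vector $a$ with $a'\gamma_1=\rho$. Thus linear proxies fill the interval. For $R_1=0.3$ and $R_0=0.5$, it is about 36% as wide as the covariate-adjusted trimming interval.

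## 4 Estimation

In Example 3.1, the sets $\mathcal F$ and $\mathcal M$ only touch. Intersections of this kind can in general change abruptly under small perturbations. The next theorem shows that this one cannot.

For any law $P$ and any measurable $e$ with values in $[0,1]$, write $V_{P,e}$ for the value in (2). Define
$$\Delta(P,e;P',e')=\sup_{0\le f\le1}|V_{P,e}(f)-V_{P',e'}(f)|,$$
$$H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2,\qquad \omega(\delta)=\delta\sqrt{1+\log(1/\delta)},$$
with $\omega(0)=0$.

**Theorem 4.1.** *For all $(P,e)$ and $(P',e')$,*
$$\Delta(P,e;P',e')\le5\,H(P,P')+7\,\omega\big(\|e-e'\|_{L^2(P)}\big).$$

*Proof.* See Appendix B.1.

The theorem applies to continuous and discrete outcomes and to surveys of any dimension. Any Hellinger-consistent estimator of $P$ and any $L^2$-consistent estimator of $e$ therefore give consistent estimates of all the bounds at once.

When $Y_0$ takes $M$ values, no density estimate for $X$ is needed. Let $K_y(x)=\Pr(Y_0=y\mid X=x)$. Fit probabilities $\hat K_y$ in the control group and $\hat e\in[0,1]$ in the treatment group. Let $\hat P$ combine $\hat K$ with the empirical law of $X_1,\dots,X_n$, and put $\hat p_y=n^{-1}\sum_i\hat K_y(X_i)$. Then $V_{\hat P,\hat e}(f)$ is the maximum of $\sum_yf(y)\nu_y$ over $q_{iy}\in[0,1]$, subject to
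$$
\nu_y=\frac1n\sum_i\hat K_y(X_i)q_{iy},\qquad \sum_y\hat K_y(X_i)q_{iy}=\hat e(X_i),
$$
$$
\sum_y(\nu_y-c\hat p_y)_+\le\frac1n\sum_i(\hat e(X_i)-c)_+\quad\text{for }c\in\{\hat e(X_1),\dots,\hat e(X_n)\}.
$$
These values of $c$ suffice because the left side is convex, the right side is linear between them, and the two sides agree at $0$ and $1$. This is a linear program, and it is always feasible.

**Theorem 4.2.** *Suppose that $Y_0$ takes $M$ values and that $X_1,\dots,X_n$ are independent draws of $X$. Let*
$$H_n^2=\frac1n\sum_{i,y}\Big(\sqrt{\hat K_y(X_i)}-\sqrt{K_y(X_i)}\Big)^2,\qquad\delta_n^2=\frac1n\sum_i(\hat e(X_i)-e(X_i))^2 .$$
*For every $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\Delta(P,e;\hat P,\hat e)\le8\sqrt{\frac{M+\log\{(2n+3)/\eta\}}n}+5H_n+7\omega(\delta_n).$$
*The fits may use the same observations.*

*Proof.* See Appendix B.2.

For fixed $M$ and root-$n$ first stages, the error is $O_p(\sqrt{\log n/n})$. This holds uniformly over any class on which the first-stage rates are uniform. The last result shows that the logarithm in $\omega$ is real, even under strong overlap.

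**Theorem 4.3.** *Let $Y_0\in[0,1]$.*

*(i) There are triples $(P,e,e')$, with scores in $[3/16,3/4]$ and arbitrarily small $\delta=\|e-e'\|_{L^2(P)}>0$, such that $V_{P,e'}(\iota)-V_{P,e}(\iota)\ge\omega(\delta)/11$.*

*(ii) Suppose that $P$ is known, that $e$ lies in a known $p$-dimensional space of square-integrable functions of $X$, and that $n\ge p$ independent draws of $(X,S)$ are observed. Then some estimator $\hat e$ satisfies*
$$E\,\Delta(P,e;P,\hat e)\le7\omega(\sqrt{p/n}).$$

*(iii) There is an absolute constant $a>0$ such that, for every large $n$, some model as in (ii) with $p=2$ satisfies*
$$\inf_{\hat V}\sup_eE|\hat V-V_{P,e}(\iota)|\ge a\sqrt{\log n/n}.$$
*The same lower bound holds for estimating the lower endpoint for the ITTTA.*

*Proof.* See Appendix B.3.

The lower bound is a worst case over designs. The law $P$ in (iii) depends on $n$, and its outcome takes a number of values of order $\log n$.

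## 5 Conclusions

A researcher who believes that the baseline survey contains a valid proxy, but cannot say which, can report the bounds of Theorem 3.3. They contain the true effects under any valid choice of proxy and covariates, and also under principal ignorability. They can be estimated without a constraint qualification.

Several limitations remain. I have established error bounds under independent sampling, but no limit distribution. Theorem 4.2 covers finitely supported outcomes. A continuous outcome can be rounded, since any function of $Y_0$ inherits condition (c), but the resulting bounds may be conservative. Under two-sided noncompliance, the bounds remain valid with $S$ defined as take-up under assignment. They need not be sharp once monotonicity is imposed, because take-up in the control group then carries information about $S$.

## Appendix A: Proofs for the identification results

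I write $E[hr]$ for $E[h(Y_0)r(Y_0)]$ and suppress other arguments similarly.

**Proof of Theorem 3.1.** Clearly (b) implies (a). Under (a), $Y_0$ is a function of $(W,U_0)$, and $(W,U_b)$ is a function of $X$. Jensen's inequality gives
$$r(Y_0)\preceq E[S\mid W,U_0]\sim E[S\mid W,U_b]\preceq e(X),$$
which is (c).

Now assume (c). Let $U_0$ be the distributional transform of $Y_0$, with ties broken independently of everything else (Rüschendorf, 2009). Then $U_0$ is uniform, $Y_0=Q_{Y_0}(U_0)$, and $E[S\mid U_0]=\rho(U_0)$ for $\rho=r\circ Q_{Y_0}$.

Strassen's (1965) theorem states that $A\preceq B$ implies the existence of a coupling with $E[B\mid A]=A$. Hence there is a pair $(U,\tilde e)$ with $U$ uniform, $\tilde e\sim e(X)$, and $E[\tilde e\mid U]=\rho(U)$.

Let $\zeta$ be the conditional rank, given $e(X)$, of the function in Assumption 3.2. It is a function of $X$, it is uniform, and it is independent of $e(X)$. Set
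$$Y_b=Q_{U|\tilde e}(\zeta\mid e(X)).\tag{3}$$
Then $(Y_b,e(X))\sim(U,\tilde e)$. Thus $Y_b$ is uniform and $E[S\mid Y_b]=E[e(X)\mid Y_b]=\rho(Y_b)$. It follows that $(Y_b,S)\sim(U_0,S)$, which is (b). ∎

For a bounded nondecreasing function $\sigma$ on $[0,1]$, put
$$\phi_\sigma(u)=\int_0^u\sigma(z)\,dz,\qquad\psi_\sigma(t)=\int_0^1(t-\sigma(z))_+\,dz .$$

**Lemma A.1.** *For bounded $h$, $\Lambda(h)=\min_\sigma\{E\psi_\sigma(h)+E\phi_\sigma(e)\}$. If $r\in\mathcal M$, then $E[hr]\le\Lambda(h)$. Conversely, if $r$ is bounded, $Er=Ee$, and $E[1_Br]\le\Lambda(1_B)$ for all Borel $B$, then $r\in\mathcal M$.*

*Proof.* For $u\in[0,1]$,
$$tu-\phi_\sigma(u)=\int_0^u(t-\sigma(z))\,dz\le\psi_\sigma(t),$$
with equality if $\sigma\le t$ on $(0,u)$ and $\sigma\ge t$ on $(u,1)$. Apply this at $(t,u)=(Q_h(v),Q_e(v))$ and integrate over $v$. Equality holds for $\sigma=Q_h\circ F_e$, with the convention $Q_h(0)=\inf h$. This proves the first claim.

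For that $\sigma$ and $r\in\mathcal M$, convexity of $\phi_\sigma$ gives $E[hr]\le E\psi_\sigma(h)+E\phi_\sigma(r)\le\Lambda(h)$. For the converse, take $B=\{r>c\}$. Then
$$E(r-c)_+\le\int_{1-\Pr(Y_0\in B)}^1(Q_e(v)-c)\,dv\le E(e-c)_+ .\qquad∎$$

**Proof of Theorem 3.3.** The true profile lies in $\mathcal F$, with $q=\Pr(S=1\mid X,Y_0)$, and in $\mathcal M$ by Theorem 3.1.

Conversely, take $r\in\mathcal I$ and a corresponding $q$. Draw $(X,Y_0)$ from $P$, and draw $S$ with probability $q(X,Y_0)$. Draw $Y_1$ from its observed law given $(X,S)$, and draw $T$ independently. This population reproduces the data and has profile $r$. It satisfies Assumption 3.1 by Theorem 3.1.

The choice $q=e(X)$ shows that $r_0=E[e(X)\mid Y_0=\cdot\,]$ lies in $\mathcal I$. The set $\mathcal F$ is a continuous linear image of a weakly compact convex set, and $\mathcal M$ is closed and convex. Hence $\mathcal I$ is convex and weakly compact.

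By Lemma A.1 and positive homogeneity, $\inf_h\{\Lambda(h)-E[hr]\}$ is $0$ for $r\in\mathcal M$ and $-\infty$ for any other $r\in\mathcal F$. Substituting $h=f+k$ gives
$$V(f)=\max_{r\in\mathcal F}\inf_k\{\Lambda(f+k)-E[kr]\}.$$
The functional $\Lambda$ is continuous in the supremum norm. It is convex, being a maximum of linear functionals over couplings of the laws of $Y_0$ and $e(X)$. The objective is therefore convex and continuous in $k$, and affine and weakly continuous in $r$ on a compact convex set. Sion's (1958) minimax theorem permits exchanging the two operations.

Finally, $\min_{r\in\mathcal F}E[kr]=\Gamma(k)$. Indeed, given $X$, the minimum places the take-up mass $e(X)$ on the lowest values of $k(Y_0)$. ∎

**Proof of Proposition 3.4.** Assume $M\ge2$, and regard profiles as points of the hyperplane $\{Er=\bar e\}\subset\mathbb R^M$. For a nonempty proper set $B$ of outcomes, let $\kappa=\Pr(Y_0\in B\mid X)\in(0,1)$ and $c=Q_e(1-E\kappa)$. Then
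$$\Lambda(1_B)-E[1_Br_0]=E[(e-c)_+(1-\kappa)+(c-e)_+\kappa]>0 .$$
By Lemma A.1, $r_0$ is interior to $\mathcal M$ in the hyperplane. By convexity, the points of $\mathcal I$ that are interior to $\mathcal M$ are dense in $\mathcal I$. Fix such a point $r$. Choose a simplex $\Sigma\subset\mathcal M$ with vertices $r_1,\dots,r_M$ that contains $r$ in its interior.

For a continuously distributed function $g$ of $X$, define
$$\Psi(g)_y=E[e\mid F_g(g)\in J_y],\qquad J_y=(F_{Y_0}(y-),F_{Y_0}(y)].$$
The map $\Psi$ takes values in the hyperplane. It is continuous in $L^2$ on its domain, because convergence in probability to a continuously distributed limit implies convergence of the ranks in probability.

Split $\zeta$ into independent uniforms $\zeta_1,\zeta_2$. Let $g_j$ be the proxy (3) for $r_j$, built from $\zeta_1$. For $t=\sum_jw_jr_j\in\Sigma$, divide $[0,1]$ into consecutive intervals of lengths $w_j$, and set $g^t=g_j$ when $\zeta_2$ falls in the $j$th interval. Then $g^t$ is uniform, $\Psi(g^t)=t$, and $t\mapsto g^t$ is continuous in $L^2$.

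Let $\Pi_N$ be the $L^2$ projection onto polynomials of degree at most $N$. Polynomials are dense and $\{g^t\}$ is compact, so $\Pi_Ng^t\to g^t$ uniformly in $t$. For large $N$ these polynomials are nonconstant, and hence continuously distributed. By continuity of $\Psi$ and compactness, $\Psi(\Pi_Ng^t)\to t$ uniformly. For large $N$, the continuous map $t\mapsto r+t-\Psi(\Pi_Ng^t)$ therefore sends $\Sigma$ into itself. Brouwer's fixed point theorem yields a polynomial $g$ with $\Psi(g)=r$.

Take a population that reproduces the data and has profile $r$, and put $U_b=F_g(g)$. The events $\{Y_0=y,S=d\}$ and $\{U_b\in J_y,S=d\}$ have equal probability. On the first, draw $U_0$ from the law of $U_b$ given the second. Then $Q_{Y_0}(U_0)=Y_0$ and $(U_0,S)\sim(U_b,S)$, so $g$ is valid. ∎

## Appendix B: Proofs for the estimation results

### B.1 Stability of the bounds

The argument writes the dual objective as a bounded term plus an integral of nonnegative costs over levels. Contracting the axis of levels removes every level whose cost is too large. The remaining costs have integrable square roots, regardless of the size of the dual variables.

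Fix $f$ with values in $[0,1]$, and let $K(x,B)=P(Y_0\in B\mid X=x)$. For $u,\kappa,c\in[0,1]$, define
$$
\begin{aligned}
\lambda(u,\kappa,c)&=c(1-\kappa)+(u-c)_+-(u-\kappa)_+\\
&=\min\{(u-c)_++c(1-\kappa),\ (c-u)_++(1-c)\kappa\}.
\end{aligned}\tag{4}
$$
This function takes values in $[0,1]$ and is 1-Lipschitz in $c$. Put
$$\ell(B,c)=E\,\lambda(e(X),K(X,B),c).$$

A *certificate* is a pair $(k,\sigma)$ of bounded measurable functions with $\sigma$ nondecreasing on $[0,1]$. Given a certificate, let $\xi=\sigma(Z)$ for an independent uniform variable $Z$. For $s\in\mathbb R$, put
$$c_s=\Pr(\xi\le s),\qquad\kappa_s(x)=K(x,\{k\le s\}),\qquad\ell_s=\ell(\{k\le s\},c_s).$$
The cost $\ell_s$ vanishes outside any interval that contains the ranges of $k$ and $\sigma$.

**Lemma B.1.** *$V(f)$ is the infimum over certificates of*
$$C(k,\sigma)=E\big(f-(\xi-k)_+\big)_++\int\ell_s\,ds .$$

*Proof.* By (2) and Lemma A.1, $V(f)$ is the infimum of $E\psi_\sigma(f+k)+E\phi_\sigma(e)-\Gamma(k)$. Since $f\ge0$,
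$$(f+k-\xi)_+=\big(f-(\xi-k)_+\big)_++(k-\xi)_+ .$$
For $s_0$ below both ranges, the layer-cake formula gives
$$E[(k-\xi)_+\mid X]=\int_{s_0}^\infty c_s(1-\kappa_s)\,ds,$$
$$\phi_\sigma(e)=s_0e+\int_{s_0}^\infty(e-c_s)_+ds,\qquad\int_0^eQ_{k|X}(u|X)\,du=s_0e+\int_{s_0}^\infty(e-\kappa_s)_+ds .$$
Combining these identities with (4) proves the claim. ∎

Now consider two pairs $(P,e)$ and $(P',e')$, and use primes for the second. Put $\alpha_s=c_{s+1}-c_s$, which is a probability density in $s$. For $\theta\in(0,1)$, call a certificate *$\theta$-balanced* if, for some probability density $\beta$,
$$(1-\theta)\ell_s+\theta\ell'_s\le\alpha_s\beta_s\quad\text{for almost every }s.\tag{5}$$

**Lemma B.2.** *Let $b$ be continuous and integrable on $(0,1)$. Suppose that $C'-C\le b(\theta)$ for every $\theta\in(0,1)$ and every $\theta$-balanced certificate. Then $V'(f)-V(f)\le\int_0^1b(\theta)\,d\theta$.*

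*Proof. Step 1: contraction.* Let $C_\theta=(1-\theta)C+\theta C'$, and let $\ell^\theta_s$ be the left side of (5). Let $E_\theta$ and $\Pr_\theta$ refer to the same mixture of the two laws of $Y_0$. Let $\mathcal T$ be the set of nondecreasing 1-Lipschitz maps $\tau:\mathbb R\to\mathbb R$ with $\tau(0)=0$.

Wherever the derivative $\dot\tau(s)$ exists and is positive, $\tau(t)\le\tau(s)$ holds if and only if $t\le s$. The change of variables formula for monotone absolutely continuous maps therefore gives
$$
C_\theta(\tau\circ k,\tau\circ\sigma)=E_\theta\big(f-(\tau(\xi)-\tau(k))_+\big)_++\int\dot\tau(s)\,\ell^\theta_s\,ds.\tag{6}
$$
The set $\mathcal T$ is compact under locally uniform convergence, and this convergence implies weak-* convergence of the derivatives. Hence (6) attains its minimum on $\mathcal T$.

Replace the certificate by its image under a minimizer. This does not raise $C_\theta$. Because $\mathcal T$ is closed under composition, the identity map minimizes (6) for the new certificate.

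*Step 2: the new certificate is balanced.* For a Borel set $N$, take $\dot\tau=1-\epsilon1_N$. With $|\cdot|$ denoting Lebesgue measure,
$$(\tau(\xi)-\tau(k))_+=(\xi-k)_+-\epsilon\,|N\cap[k,\xi)| .$$
The right derivative of (6) at $\epsilon=0$ is nonnegative. By dominated convergence and $f\le1$,
$$\int_N\ell_s^\theta\,ds\le E_\theta\big[|N\cap[k,\xi)|\,1\{\xi\le k+1\}\big]=\int_N\Pr\nolimits_\theta(k\le s<\xi\le k+1)\,ds .$$
The last event implies both $s<\xi\le s+1$ and $s-1<k\le s$, and these two events are independent. Since $N$ is arbitrary, (5) holds with the density $\beta_s=\Pr_\theta(s-1<k\le s)$.

*Step 3: interpolation.* Let $J(\theta)=\inf C_\theta$ for $\theta\in[0,1]$. This function is finite, concave, and upper semicontinuous, so it is continuous on $[0,1]$. For $\theta\in(0,1)$, Steps 1 and 2 allow the infimum to be taken over $\theta$-balanced certificates. For $\tilde\theta>\theta$, we have $C_{\tilde\theta}=C_\theta+(\tilde\theta-\theta)(C'-C)$, and therefore
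$$J(\tilde\theta)\le J(\theta)+(\tilde\theta-\theta)b(\theta).$$
Sum along partitions of $[\epsilon,1-\epsilon]$, refine the partitions, and let $\epsilon\to0$. This gives $J(1)-J(0)\le\int_0^1b$, and Lemma B.1 completes the proof. ∎

**Lemma B.3.** *Let $d_Y$ be the total variation distance between the two laws of $Y_0$. Then*
$$\Delta(P,e;P',e')\le d_Y+\pi\sup_{B,c}\big|\sqrt{\ell(B,c)}-\sqrt{\ell'(B,c)}\big| .$$

*Proof.* Call the supremum $\epsilon$. The first terms of $C$ and $C'$ are expectations of the same $[0,1]$-valued function of $Y_0$, so they differ by at most $d_Y$. For a $\theta$-balanced certificate, the Cauchy–Schwarz inequality gives
$$\ell_s'-\ell_s\le\epsilon\big(\sqrt{\ell_s}+\sqrt{\ell'_s}\big)\le\epsilon\sqrt{\frac{\alpha_s\beta_s}{\theta(1-\theta)}},\qquad\int\sqrt{\alpha_s\beta_s}\,ds\le1 .$$
Apply Lemma B.2 with $b(\theta)=d_Y+\epsilon/\sqrt{\theta(1-\theta)}$, and then exchange the two pairs. ∎

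**Lemma B.4.** *If $P'=P$ and $v=e'-e\ge0$, then $V'(f)-V(f)\le Ev+4\|\omega(v)\|_{L^2(P)}$.*

*Proof.* Take a $\theta$-balanced certificate. Define
$$G(x)=\int\frac{\lambda(e'(x),\kappa_s(x),c_s)}{\alpha_s}\,ds,$$
with $0/0=0$. By (5) and Tonelli's theorem, $EG\le1/\theta$.

For $z\in(0,1)$, let $I_z(x)=\{s:c_s<z<\kappa_s(x)\}$. This is a bounded interval. The first form of (4) gives
$$\lambda(e',\kappa,c)-\lambda(e,\kappa,c)\le\int_e^{e'}1\{c<z<\kappa\}\,dz .$$
Consequently,
$$C'-C\le E\int_e^{e'}|I_z|\,dz.\tag{7}$$

Fix $x$ with $G(x)<\infty$, and fix $z\in(e,e')$. On $I_z$, the function $u_s=e'-c_s$ takes values in $[e'-z,1]$. Moreover, $(1-c_s)\kappa_s\ge(z/e')u_s$ there. The second form of (4) thus gives $\lambda(e',\kappa_s,c_s)\ge(z/e')u_s$, so that
$$\int_{I_z}\frac{u_s}{\alpha_s}\,ds\le\frac{e'}zG .$$

Suppose that $I_z$ has endpoints $s_1,s_2$ with $s_2-s_1>1$. For $s\in(s_1,s_2-1)$, we have $\alpha_s=u_s-u_{s+1}$, and hence $\alpha_s/u_s\le\log u_s-\log u_{s+1}$. The integral telescopes:
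$$\int_{s_1}^{s_2-1}\frac{\alpha_s}{u_s}\,ds\le\int_{s_1}^{s_1+1}\log u_s\,ds-\int_{s_2-1}^{s_2}\log u_s\,ds\le\log\frac1{e'-z}.$$
The Cauchy–Schwarz inequality on $(s_1,s_2-1)$ now yields
$$|I_z|\le1+\sqrt{\frac{e'}z\,G\log\frac1{e'-z}},$$
which also holds trivially when $|I_z|\le1$.

Substitute $z=e+tv$, and note that $z/e'\ge t$. Then
$$\int_e^{e'}|I_z|\,dz\le v+v\sqrt G\int_0^1\sqrt{\frac1t\log\frac1{(1-t)v}}\,dt\le v+2\sqrt G\,\omega(v).$$
The last step is Jensen's inequality for the density $1/(2\sqrt t)$, under which $-\log(1-t)$ has mean $2-2\log2<1$.

By (7) and the Cauchy–Schwarz inequality, $C'-C\le Ev+2\theta^{-1/2}\|\omega(v)\|_{L^2(P)}$. Lemma B.2 gives the result. ∎

**Proof of Theorem 4.1.** First hold the score fixed and change $P$. By the second form of (4), $\ell(B,c)=\min_AE_P[t_A]$, where $A$ ranges over measurable sets of survey values and
$$t_A(x,y)=\begin{cases}(e(x)-c)_++c\,1\{y\notin B\},&x\notin A,\\(c-e(x))_++(1-c)1\{y\in B\},&x\in A.\end{cases}$$
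Since $0\le t_A\le1$, the triangle inequality in $L^2$ gives $|\sqrt{E_Pt_A}-\sqrt{E_{P'}t_A}|\le H(P,P')$. The same bound holds for the minima. As $d_Y\le H(P,P')$, Lemma B.3 gives $\Delta\le(1+\pi)H(P,P')$.

Next hold $P$ fixed and change the score. The map $r\mapsto1-r$ takes the set $\mathcal I$ for $e$ onto the set $\mathcal I$ for $1-e$. Therefore,
$$V_{P,e}(f)=V_{P,1-e}(1-f)+Ef+Ee-1 .$$
By Lemma B.4, lowering the score by $v\ge0$ thus raises $V(f)$ by at most $4\|\omega(v)\|_{L^2(P)}$.

Move from $e$ to $\max(e,e')$ and then to $e'$. The two changes have disjoint supports, so
$$V_{P,e'}(f)-V_{P,e}(f)\le E|e'-e|+4\sqrt2\,\|\omega(|e'-e|)\|_{L^2(P)} .$$
The function $t\mapsto\omega(\sqrt t)^2$ is concave and increasing on $[0,1]$. With $\delta=\|e-e'\|_{L^2(P)}$, the right side is therefore at most $(1+4\sqrt2)\omega(\delta)\le7\omega(\delta)$. The same bound holds with $e$ and $e'$ exchanged. Passing from $(P,e)$ to $(P,e')$ and then to $(P',e')$ completes the proof. ∎

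### B.2 Error of the plug-in estimator

**Proof of Theorem 4.2.** Let $P_n$ combine the empirical law of $X$ with the true $K$. Theorem 4.1 gives $\Delta(P_n,e;\hat P,\hat e)\le5H_n+7\omega(\delta_n)$ in every sample. It remains to compare $(P_n,e)$ with $(P,e)$.

The cost $\ell_n(B,c)$ for $(P_n,e)$ is an average of $n$ independent $[0,1]$-valued variables with mean $\ell(B,c)$. Theorem 1 of Hoeffding (1963) bounds the probability that such an average lies beyond $a$, on either side of its mean $m$, by $\exp\{-n\,\mathrm{kl}(a,m)\}$. Here $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence, which satisfies $\mathrm{kl}(a,m)\ge(\sqrt a-\sqrt m)^2$. Thus,
$$\Pr\big(|\sqrt{\ell_n(B,c)}-\sqrt{\ell(B,c)}|>t\big)\le2\exp(-nt^2).$$
Similarly, $\Pr(d_Y>t)\le2^M\exp(-2nt^2)$.

Take $nt^2=M+\log\{(2n+3)/\eta\}$, which exceeds $2$. Apply a union bound over the $2^M$ sets $B$ and over $c\in\{0,1/n,\dots,1\}$. With probability at least $1-\eta$, all these deviations and $d_Y$ are at most $t$.

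Because $\lambda$ is 1-Lipschitz in $c$, passing from the grid to arbitrary $c$ adds at most $\sqrt{2/n}\le t$. Lemma B.3 then gives $\Delta(P,e;P_n,e)\le(1+2\pi)t\le8t$. ∎

### B.3 Necessity of the logarithm

**Proof of Theorem 4.3.** *(i)* Fix an integer $L\ge1$. Put $m=1/(4L+2)$ and $x_j=4^{-j}/2$, and let $0\le\vartheta\le4^{-L-1}$. Let $X$ consist of a cell label and an independent uniform variable. Define $P$ and the score $e_\vartheta$ as follows.

| Cell | Probability | Score | $Y_0$ |
|---|---|---|---|
| low | $m$ | $1/4-\vartheta$ | $0$ |
| high | $m$ | $3/4$ | $0$ |
| $j=1,\dots,L$ | $4m$ | $1/4+x_j$ | $\frac j{2L}$ or $\frac12+\frac j{2L}$, equally likely |

A profile in $\mathcal F$ has $r(0)=(1-\vartheta)/2$. It takes the values $1/4+x_j-t_j$ and $1/4+x_j+t_j$ at the lower and upper outcomes of cell $j$, for some $t_j$. Then $E[Y_0r]$ equals $m\sum_jt_j$ plus a constant that does not depend on $\vartheta$.

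Use the identity $(u+t)_++(u-t)_+-2u_+=(|t|-|u|)_+$. The convex order inequality at the threshold $1/4+c$ becomes
$$2\sum_j(|t_j|-|c-x_j|)_+\le\big(\min\{c+\vartheta,\ 1/2-c\}\big)_+ .\tag{8}$$
Setting $c=x_j$ shows that $t_j\le(x_j+\vartheta)/2$.

These limits are attained simultaneously. At the limits, the tents on the left of (8) have supports $[(x_j-\vartheta)/2,\,(3x_j+\vartheta)/2]$. Since $\vartheta\le x_L/2$, the supports have disjoint interiors and lie in $[0,1/4-\vartheta/2]$. The right side equals $c+\vartheta$ on that interval. Inequality (8) holds at the peak and endpoints of each tent, and hence everywhere.

With $\delta=\|e_\vartheta-e_0\|_{L^2(P)}=\vartheta\sqrt m$, it follows that
$$V_{P,e_\vartheta}(\iota)-V_{P,e_0}(\iota)=mL\vartheta/2\ge\delta\sqrt{L/24}.\tag{9}$$
For $\vartheta=4^{-L-1}$, we have $1+\log(1/\delta)\le5L$. The difference is then at least $\omega(\delta)/\sqrt{120}\ge\omega(\delta)/11$.

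*(ii)* Let $b_1,\dots,b_p$ be an orthonormal basis of the space. Let $\hat e$ be the truncation to $[0,1]$ of $\sum_j\{n^{-1}\sum_iS_ib_j(X_i)\}b_j$. Then $E\|\hat e-e\|_{L^2(P)}^2\le p/n$. The claim follows from Theorem 4.1 and Jensen's inequality.

*(iii)* The scores $e_\vartheta$ lie in a two-dimensional space. Put $\delta=1/(4\sqrt n)$, and let $L$ be the largest integer for which $\vartheta=\delta\sqrt{4L+2}$ is at most $4^{-L-1}$. Then $L$ is of order $\log n$.

The Kullback–Leibler divergence between the samples under $e_\vartheta$ and $e_0$ is at most $nm\vartheta^2/(3/16)=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. By Le Cam's two-point argument, every estimator has expected error at least one quarter of the difference in (9) under one of the two scores. This is at least a constant times $\sqrt{\log n/n}$.

For the ITTTA, take $Y_1=0$, so that its lower endpoint is $-V(\iota)/\bar e$. Since $\bar e\le1$ decreases in $\vartheta$, the two endpoints differ by at least the amount in (9), and the same argument applies. ∎
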